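# Plug-and-Play ADMM for Image Restoration: Convergence to the True Image and Sharp Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Wang and Elgendy proved that Plug-and-Play ADMM with a continuation scheme reaches a fixed point. Their theorem does not say whether that point resembles the image being measured. We determine when the same algorithm, without modification, finds the true image whatever the prior is. The denoiser may be expansive or discontinuous. We ask only that it move its input no farther than the true image lies, up to a term of order $\sigma$. Bounded denoisers, MAP denoisers and MMSE denoisers all meet this requirement.

Let $\delta$ be the fraction of the energy of the image model that the measurements retain. For every penalty $\rho$ we find the exact critical value $\delta_c(\rho)$. Above it, the iterates approach the true image geometrically from every initial guess. Below it, they can stay away forever. The minimum of $\delta_c$ is exactly $1/3$, attained only at $\rho=(\sqrt{33}-3)/6$. Even with exact MMSE denoisers, no constant penalty works for all priors when $\delta\le0.32$. When noiseless data are imposed as a constraint, the threshold for MAP and MMSE denoisers is exactly $2/3$, and above it the limit of the continuation scheme is the true image. We apply the results to interpolation, compressed sensing and super-resolution.

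## I. Introduction

### A. Plug-and-Play ADMM

Suppose that we observe $y=Ax^\circ+e$, where $x^\circ\in\mathbb R^n$ is an image and $e$ is noise. We scale the problem so that $\|A\|\le1$ and set $f(x)=\frac12\|Ax-y\|^2$. Plug-and-Play ADMM [2] alternates an inversion step with a call to a denoiser $\mathcal D_\sigma$:

$$
\begin{aligned}
x^{(k+1)}&=\arg\min_x\; f(x)+\tfrac{\rho_k}{2}\|x-v^{(k)}+u^{(k)}\|^2,\\
v^{(k+1)}&=\mathcal D_{\sigma_k}(x^{(k+1)}+u^{(k)}),\\
u^{(k+1)}&=u^{(k)}+x^{(k+1)}-v^{(k+1)}.
\end{aligned}\tag{1}
$$

The original method keeps $\rho_k$ constant. Chan, Wang and Elgendy [1] take $\sigma_k^2=\lambda/\rho_k$ and increase the penalty, for instance by the monotone rule $\rho_{k+1}=\gamma\rho_k$. They prove convergence when $\nabla f$ is bounded and the denoiser is *bounded*, meaning $\|\mathcal D_\sigma(z)-z\|^2\le nC\sigma^2$. A gap in the argument for their adaptive rule was filled in [3].

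### B. Challenges of Plug-and-Play ADMM

The iterates in [1] converge because the steps shrink as $\rho_k$ grows. This happens whether or not the algorithm has found a good image. Three questions remain.

1. *Correctness.* When does (1) approach the true image, if the prior is nonconvex and the denoiser is expansive?
2. *Penalty.* The experiments in [1] show that a constant penalty needs careful tuning, while continuation tolerates a wide range of $\rho_0$. Which penalties are the right ones?
3. *Limits.* Are there well-posed problems on which (1) fails for every penalty, even with a perfect denoiser?

### C. Related Works

Most convergence results for (1) assume a Lipschitz bound on the denoiser or its residual [4]–[6]. Others prove stationarity for a nonconvex objective, using a large penalty or a smooth implicit regularizer [7]–[10]. Hurault [11] proves stationarity of annealed gradient and proximal-gradient schemes, and notes that this does not exclude poor critical points.

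Guarantees of recovering the true image have been developed mainly for the proximal-gradient iteration [12]–[16]. The closest to ours are [12], [14] and [15], which combine a restricted isometry property with projections onto nonconvex sets. Their proofs contract the error in a single step. In (1) the multiplier remembers all past errors, and we show that this memory changes the answer.

With a projection as the denoiser and a constraint as the data term, (1) is the Douglas–Rachford method. For sparse affine feasibility, Hesse, Luke and Neumann [17] proved global convergence of alternating projections, but only local convergence of Douglas–Rachford. Cycles are known already for a hyperplane and two points [18].

Our tools come from control theory: the circle criterion and the multipliers of Zames and Falb [19], brought to convex optimization and ADMM in [20], [21]. Our counter examples follow the roots-of-unity cycles used for the heavy-ball method in [22]. The additional ingredient here is a restricted eigenvalue condition applied to *filtered sequences* of denoiser outputs. It lets us treat operators with a null space together with arbitrary nonconvex priors.

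### D. Contributions

First, we find the exact recovery threshold of (1) at every penalty, for a class of black-box denoisers (Theorems 1 and 3). To our knowledge, this is the first global recovery guarantee for unmodified Plug-and-Play ADMM that covers arbitrary priors.

Second, for noiseless data imposed as a constraint, we show that continuation converges to the true image when $\delta>2/3$, and that this constant is sharp (Theorems 2 and 3).

Third, we show that (1) has a sampling barrier that does not disappear for simple priors. It can fail on a finite set of images on which $A$ is a multiple of an isometry.

Section II states the results and Section III gives applications. The proofs are in the appendices.

## II. Plug-and-Play ADMM and Convergence to the True Image

### A. Anchored Denoisers

**Definition 1 (Anchored Denoiser).** Let $H\ge0$ and $R_\sigma:\mathbb R^n\to[0,\infty]$. The denoiser $\mathcal D_\sigma$ is *anchored* at $x^\circ$ if, for every $z$,

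$$
\|\mathcal D_\sigma(z)-z\|^2+R_\sigma(\mathcal D_\sigma(z))\le\|x^\circ-z\|^2+\sigma^2H.\tag{2}
$$

It is *proximal* if $\mathcal D_\sigma(z)$ minimizes $\|v-z\|^2+R_\sigma(v)$ and $R_\sigma(x^\circ)\le\sigma^2H$. Proximal denoisers are anchored.

The function $R_\sigma$ records what is known about the outputs. The algorithm never evaluates it.

**Example 1.** A bounded denoiser is anchored at every image, with $R_\sigma=0$ and $H=nC$.

**Example 2.** Let $\mathcal S\ni x^\circ$ be closed and let $R_\sigma$ be its indicator function. Any projection onto $\mathcal S$ is proximal with $H=0$. Any rule that returns a point of $\mathcal S$ at least as close to $z$ as $x^\circ$ is anchored. The MAP denoiser of a penalty $g\ge0$ is proximal with $R_\sigma=2\sigma^2g$ and $H=2g(x^\circ)$.

**Example 3.** Let $\mathcal D_\sigma$ be the MMSE denoiser of a prior $p$. By the Gibbs variational principle, the posterior given $z$ minimizes $\int\|x-z\|^2dq+2\sigma^2\mathrm{KL}(q\|p)$ over distributions $q$. Hence $\mathcal D_\sigma(z)$ minimizes $\|v-z\|^2+R_\sigma(v)$, where

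$$
R_\sigma(v)=\inf\Big\{\int\|x-v\|^2dq+2\sigma^2\mathrm{KL}(q\|p):\ \int x\,dq=v\Big\}.\tag{3}
$$

This is a form of Gribonval's theorem [23]. At $v=\mathcal D_\sigma(z)$ the posterior attains the infimum. If $x^\circ$ is an atom, we can take $H=2\log(1/p(\{x^\circ\}))$. Corollary 1 treats images that are not atoms.

### B. Assumptions on the Forward Model

We measure the size of an output by

$$
N_\sigma(v)=\|v-x^\circ\|^2+R_\sigma(v)+\sigma^2H .
$$

Below, $\sigma_i,\sigma,\sigma'$ range over the levels used in the iterations under study, and only points with finite $N_\sigma$ are considered.

**Assumption 1 (Restricted eigenvalue $\delta$, slack $\epsilon$).** Every finite combination $w=\sum_ic_i(v_i-x^\circ)$ satisfies

$$
\|Aw\|^2\ge\delta\|w\|^2-\epsilon\Big(\sum_i|c_i|\Big)\sum_i|c_i|N_{\sigma_i}(v_i).
$$

**Assumption 2 (Isotropy $\delta$, slack $\epsilon$).** For all $v,v'$,

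$$
|\langle v-x^\circ,(A^TA-\delta I)(v'-x^\circ)\rangle|\le\tfrac\epsilon2\big(N_\sigma(v)+N_{\sigma'}(v')\big).
$$

Expanding $\langle w,(A^TA-\delta I)w\rangle$ shows that Assumption 2 implies Assumption 1. A sufficient condition for Assumption 2 is

$$
|\langle h,(A^TA-\delta I)h'\rangle|\le\epsilon\|h\|\|h'\|\qquad\text{for all }h,h'\in\mathcal S-x^\circ,\tag{4}
$$

where $\mathcal S$ is the set in Example 2 or the support of $p$ in Example 3. In the second case, average (4) over the distributions in (3). For random sampling, $\delta$ is the sampling rate (Section III).

### C. The Critical Sampling Rate

For $\rho>0$ put $a=1+1/\rho$ and define

$$
\delta_c(\rho)=\max_{0\le t\le1}\ \frac{(1-t)(\rho+at)}{2+t+at(1-t)}.\tag{5}
$$

**Proposition 1.** We have $\delta_c(\rho)\ge\max(1/3,\rho/2)$, and $\delta_c(\rho)\to1$ as $\rho\to0$. Moreover, $\delta_c(\rho)=1/3$ if and only if

$$
\rho=\rho_*:=\frac{\sqrt{33}-3}{6}\approx0.457 .
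$$

*Proof.* The ratio in (5) equals $\rho/2$ at $t=0$. It is at most $1$ when $\rho\le2$, and at $t=1/2$ it tends to $1$ as $\rho\to0$. Three times its numerator minus its denominator equals $(2t+3\rho-2)(1-at)$. This concave quadratic vanishes at $t=1/a\in(0,1)$, so $\delta_c\ge1/3$. Equality holds exactly when that root is double, that is, when $3\rho^2+3\rho-2=0$. ∎

| $\rho$ | 0.01 | 0.1 | 0.25 | $\rho_*$ | 1 | 2 |
|---|---|---|---|---|---|---|
| $\delta_c(\rho)$ | 0.911 | 0.537 | 0.375 | 1/3 | 0.5 | 1 |

### D. Convergence Analysis

Denote the centered input and output of the denoiser by

$$
z_k=x^{(k+1)}+u^{(k)}-x^\circ,\qquad h_k=v^{(k+1)}-x^\circ,
$$

and let $T_k=A^TA(A^TA+\rho_kI)^{-1}$. Since $u^{(k+1)}=z_k-h_k$, solving the inversion step gives

$$
z_{k+1}=T_{k+1}z_k+(I-2T_{k+1})h_k+(A^TA+\rho_{k+1}I)^{-1}A^Te.\tag{6}
$$

With $N_k=N_{\sigma_k}(v^{(k+1)})$, inequality (2) becomes

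$$
N_k\le2\langle z_k,h_k\rangle+2\sigma_k^2H.\tag{7}
$$

Our main result is the following.

**Theorem 1 (Convergence to the True Image).** Let $\rho>0$ and $\delta_c(\rho)<\delta\le1$. There are $\epsilon,\eta\in(0,1)$ and $C<\infty$, depending only on $\delta$ and $\rho$, with the following property. Suppose that $\mathcal D_\sigma$ is anchored at $x^\circ$, that Assumption 1 holds, and that $\rho\le\rho_k\le(1+\eta)\rho$ for $k_0\le k\le k_1$. Put $\theta=1-\eta$. Then, for these $k$,

$$
\|v^{(k+1)}-x^\circ\|^2\le C\Big(\theta^{2(k-k_0)}\|z_{k_0}\|^2+H\sum_{j=k_0}^k\theta^{2(k-j)}\sigma_j^2+\|e\|^2\Big).\tag{8}
$$

Suppose further that $\mathcal D_\sigma$ is an MMSE denoiser with $R_\sigma$ given by (3), that $e=e_0+e_1$ with $e_0$ fixed and $e_1\sim\mathcal N(0,s^2I)$, and that $\sigma_j\ge Cs$ for $k_0\le j\le k_1$. Then (8) holds in expectation with $\|e_0\|^2$ in place of $\|e\|^2$.

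*Proof.* See Appendix B. ∎

The state at time $k_0$ is arbitrary, and the levels $\sigma_k$ need not be tied to $\rho_k$. With a constant penalty, no noise and geometrically decreasing $\sigma_k$, the iterates converge linearly to $x^\circ$.

**Remark 1 (Role of $\rho_k$).** The best penalty $\rho_*$ does not depend on the prior or the noise level. It lies below the range $\rho>\|A\|^2=1$ required by the usual descent argument [7], where $\delta_c>1/2$. A slow continuation from any $\rho_0\le\rho_*$ passes through the window $[\rho_*,(1+\eta)\rho_*]$ and forgets its past there. This offers an explanation for the insensitivity to $\rho_0$ and to the initial guess reported in [1]. The guarantee ends when the penalty leaves the window, so one should stop or cap $\rho_k$ there.

**Remark 2 (Inexact denoisers).** Suppose that the implemented denoiser differs from an anchored one by at most $\omega$ at each input it receives. Let $h_k$ denote the output of the anchored one. Then (6) gains a term of norm at most $\omega$, which the proof treats like the noise term. The bound (8) gains $C\omega^2$.

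We next consider *exact data*: $y=Ax^\circ$, the rows of $A$ are orthonormal, and $f$ is the indicator function of $\{x:Ax=y\}$. This is the limit $\rho\to0$ of the inversion step, and (6) holds with $T_k=P:=A^TA$ and no noise term. Proposition 1 shows that the black-box threshold tends to $1$ in this limit. Proximal denoisers do better.

**Theorem 2 (Limit of the Continuation Scheme).** Consider exact data. Let $\mathcal D_\sigma$ be proximal, with $R_{\sigma_k}\le\gamma R_{\sigma_{k+1}}$ for some $1\le\gamma\le3$ and $H\sum_k\sigma_k^2<\infty$. Suppose that Assumption 2 holds with

$$
\tfrac23<\delta<1,\qquad 5\epsilon<(1-\delta)(3\delta-2).
$$

Then, from every initial guess, $\sum_k\|v^{(k)}-x^\circ\|^2<\infty$. Both $x^{(k)}$ and $v^{(k)}$ converge to $x^\circ$, and $u^{(k)}$ is bounded.

*Proof.* See Appendix C. ∎

Projections, MAP denoisers and MMSE denoisers satisfy the conditions on $\sigma_k$ under the monotone rule of [1], for every $\rho_0$ and every $\gamma\in(1,3]$.

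### E. Sharpness of the Thresholds

**Theorem 3 (Counter Examples).** Let $A$ have orthonormal rows, let $y=Ax^\circ$ and $0<\delta<1$, and let $V$ be a four-dimensional subspace. Consider the following cases.

- **(a)** The penalty is a constant $\rho$, and $\delta<\delta_c(\rho)$.
- **(b)** The penalty is any constant $\rho>0$, and $\delta\le0.32$.
- **(c)** The data are exact, $\sigma_k^2=\sigma_0^2\gamma^{-k}$ with $\gamma>1$, and $\delta<2/3$.

In each case there are $\epsilon_0>0$ and a finite set $\mathcal S$ with $x^\circ\in\mathcal S\subset x^\circ+V$, both independent of $A$, with the following property. If the inequality in (4) holds for all $h,h'\in V$ with some $\epsilon\le\epsilon_0$, then a nonempty open set of initial guesses gives

$$
\|v^{(k)}-x^\circ\|\ge\tfrac12\qquad\text{for all }k\ge1 .
$$

In (a), the denoiser is an anchored denoiser with values in $\mathcal S$ and $H=0$. In (b) and (c), it is either the projection onto $\mathcal S$ or the MMSE denoiser of the uniform prior on $\mathcal S$, with sufficiently small $\sigma_0$ (and $\sigma_k=\sigma_0$ in (b)). In (a) and (b) one can start from $u^{(0)}=0$.

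*Proof.* See Appendix A. ∎

The hypothesis on $V$ can hold with $\epsilon=0$. Take $V$ spanned by $\sqrt\delta\,a_i+\sqrt{1-\delta}\,b_i$, $i=1,\dots,4$, with orthonormal $a_i$ in the row space and orthonormal $b_i$ in the null space of $A$. Dilating $\mathcal S$ about $x^\circ$ removes the restriction on $\sigma_0$. Thus (a) shows that Theorem 1 is sharp at every penalty, and (c) shows that Theorem 2 is sharp.

**Remark 3 (Comparison with proximal gradient).** These examples are easy inverse problems. When $\epsilon=0$, one projected gradient step of size $1/\delta$ takes any point of $\mathcal S$ to $x^\circ$. The failure therefore belongs to the ADMM iteration itself.

## III. Applications

### A. Application 1: Image Interpolation

Write $B(x,r)$ for the closed Euclidean ball of radius $r$ about $x$.

**Corollary 1.** Fix $\delta\in(1/3,1]$. There are $C,c,\eta>0$, depending only on $\delta$, such that the following holds. Let $\mathcal D_\sigma$ be the MMSE denoiser of any prior $p$ on $[0,1]^n$, and let $x^\natural\in[0,1]^n$ be any image. Observe each pixel of $x^\natural$ independently with probability $\delta$, in $\mathcal N(0,s^2)$ noise. Run (1) with $\sigma_k^2=\lambda/\rho_k$, $\rho_{k+1}=\gamma\rho_k$ and

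$$
v^{(0)}\in[0,1]^n,\quad u^{(0)}=0,\quad\rho_0\le\rho_*,\quad1<\gamma\le1+\eta,\quad\lambda\ge C(1+s^2).
$$

Stop at the last $k$ with $\rho_k\le(1+\eta)\rho_*$. For every $r\ge0$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over the observed set,

$$
\mathbb E\|v^{(k+1)}-x^\natural\|^2\le C\Big(r^2+\lambda\log\frac{2}{\beta\,p(B(x^\natural,r))}+\frac{n(1+s^2)}{\rho_0^2}\,e^{-c/\log\gamma}\Big).
$$

*Proof.* See Appendix D. ∎

The first two terms are a distortion and the code length of the image at that distortion. The last is negligible once $1/\log\gamma$ is a sufficiently large multiple of $\log(n/\rho_0)$. No regularity of the prior is needed.

### B. Application 2: Compressed Sensing

Let $P$ be the projection onto a uniformly random subspace of dimension $\delta n$. For fixed $h$, the probability that $|\|Ph\|^2-\delta\|h\|^2|>\epsilon\|h\|^2$ is at most $2e^{-c\epsilon^2n}$, with $c>0$ depending on $\delta$ [24]. By polarization and a union bound, (4) holds with high probability for any fixed finite $\mathcal S$ with $\log|\mathcal S|\le c'\epsilon^2n$. By the covering argument of [25], it also holds for the set of $m$-sparse vectors when $m\log(en/m)\le c'\epsilon^2n$.

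For these models, Theorem 2 gives *global* convergence of the Douglas–Rachford estimates $v^{(k)}$ to $x^\circ$ when $\delta>2/3$. For random subspaces in this range, it extends the local convergence in [17] to all starting points. Theorem 3(c) shows that convergence can fail for a set of thirteen points when $1/3<\delta<2/3$.

In that same range, Theorem 1 gives linear convergence with the quadratic data term and $\rho=\rho_*$. So relaxing the constraint halves the required number of measurements, even when the data are noiseless.

### C. Application 3: Image Super-Resolution

Theorem 1 needs no randomness. It applies to a normalized blur-and-decimate operator whenever the image model satisfies Assumption 1 with $\delta>1/3$ and small enough slack.

Without the blur the picture changes. Let $A$ be plain decimation by $K\ge2$ in both directions on a periodic grid. Let $V$ consist of images band-limited strictly below the Nyquist frequency of the coarse grid. Then $\langle Ah,Ah'\rangle=K^{-2}\langle h,h'\rangle$ on $V$, so $\delta\le1/4$ and $\epsilon=0$. By Theorem 3(b), for every constant penalty there is a finite prior of band-limited images on which (1) can fail. Linear interpolation recovers each of these images exactly.

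## IV. Conclusion

For anchored denoisers, Plug-and-Play ADMM is guaranteed to find the true image above the curve $\delta_c(\rho)$ and can fail below it. The lowest point of the curve is $1/3$. With exact data and proximal denoisers the threshold is $2/3$.

These thresholds are worst cases over priors and initial guesses, and particular priors can do better. For proximal denoisers with a freely chosen penalty, we have only located the best threshold in $[0.32,1/3]$. We have not verified the hypotheses for BM3D or trained networks, and non-quadratic likelihoods such as the single-photon model of [1] are not covered.

## Appendix A. Counter Examples: Proof of Theorem 3

**Periodic orbits.** Here $T_k=T=\ell P$, where $\ell=1/(1+\rho)$, or $\ell=1$ for exact data. Let $\Pi$ be the projection onto $V$. Identify a plane in $V$ with $\mathbb C$, and let $\zeta=e^{i\varphi}$ be a root of unity, with $\zeta\ne1$ if $\ell=1$.

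If the outputs are $\bar h_k=\zeta^k$, then (6) has a periodic solution $\bar z_k$. It is obtained by applying

$$
(\zeta I-T)^{-1}(I-2T)=\frac{I-P}{\zeta}+\frac{1-2\ell}{\zeta-\ell}\,P
$$

to the complex form of the input. Since $\|\Pi(P-\delta I)\Pi\|\le\epsilon$, we have $\Pi\bar z_k=p_k+O(\epsilon)$, where

$$
p_k=g(\zeta)\zeta^k,\qquad g(\zeta)=\frac{1-\delta}{\zeta}+\delta\,\frac{1-2\ell}{\zeta-\ell}.
$$

By linearity the same holds for a sum of two such sequences in orthogonal planes. We set $\mathcal S=\{x^\circ\}\cup\{x^\circ+\bar h_k\}_k$.

Suppose that there is $r>0$ such that

$$
\|\Pi z-p_k\|\le r\ \Longrightarrow\ \|\mathcal D_{\sigma_k}(x^\circ+z)-x^\circ-\bar h_k\|\le\omega_k.\tag{9}
$$

If the left side holds for $z=z_j$ at all times $j<k$, then (6) gives

$$
\|z_k-\bar z_k\|\le\|z_0-\bar z_0\|+\sum_{j<k}\ell^{k-1-j}\omega_j .
$$

By induction it holds at all times, provided that $\epsilon$, $\|z_0-\bar z_0\|$ and these sums are small. Since $\|\bar h_k\|\ge1$, the claimed lower bound follows. Finally, $z_0=(I-T)(v^{(0)}-x^\circ)+Tu^{(0)}$ can take any value, and it can do so with $u^{(0)}=0$ when $\ell<1$. It remains to arrange (9).

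**Case (a).** With $t=2-2\cos\varphi$, direct calculation gives

$$
2\,\mathrm{Re}\,g(\zeta)-1=\frac{(1-t)(\rho+at)-\delta\,(2+t+at(1-t))}{\rho+at}.
$$

Since $\delta<\delta_c(\rho)$, this is positive at some root of unity. For small $r$, the distinct balls $B(p_k,r)$ are disjoint, and $\Pi z\in B(p_k,r)$ implies $2\langle z,\bar h_k\rangle>1$. Let the denoiser return $x^\circ+\bar h_k$ at $x^\circ+z$ for such $z$, and return $x^\circ$ otherwise. Then (2) holds with $H=0$ and $R_\sigma$ the indicator of $\mathcal S$, and (9) holds with $\omega_k=0$.

**Cases (b) and (c).** All $\bar h_k$ have the same norm. It suffices to show that

$$
2\langle p_k,\bar h_k\rangle>\|\bar h_k\|^2,\qquad\langle p_k,\bar h_k\rangle>\langle p_k,\bar h_j\rangle\quad\text{whenever }\bar h_j\ne\bar h_k.\tag{10}
$$

Indeed, $x^\circ+\bar h_k$ is then the strictly nearest point of $\mathcal S$ to $x^\circ+p_k$. Both denoisers depend only on $\Pi z$. So (9) holds with $\omega_k=0$ for the projection and $\omega_k=Ce^{-c/\sigma_k^2}$ for the MMSE denoiser. The sums above are uniformly small when $\sigma_0$ is small.

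For $\zeta=e^{2\pi i/K}$, condition (10) reads $\mathrm{Re}\,g>1/2$ and $|\arg g|<\pi/K$. There are three regimes.

*(i) $\rho>2\delta$.* Take $\zeta=1$. Then $g=1-\delta/\rho>1/2$.

*(ii) Either $\rho\le2\delta\le0.64$, or $\ell=1$ and $\delta\le1/3$.* Here $\ell>3/5$. Write

$$
\tau=|\zeta-\ell|^2=(1-\ell)^2+\ell t,\qquad\tau_b=\frac{\delta(2\ell-1)(1+\ell)}{1-\delta}=:(1-\ell)^2+\ell t_b .
$$

The inequality $t_b>0$ is equivalent to $\delta\ell(3\ell-1)>(1-\ell)^2$. This is clear for $\ell=1$. Otherwise it follows from $\delta\ge\rho/2=(1-\ell)/(2\ell)$ and $\ell>3/5$. Also $\delta\le1/3$ gives $\ell t_b\le(5\ell-3)/2\le\ell$, so $t_b\le1$.

Let $t_K=4\sin^2(\pi/K)$, so that $t_6=1$. Take the first $K\ge7$ with $t_K<t_b$ and put $\zeta=e^{2\pi i/K}$, $t=t_K$. Then

$$
1<\frac{\tau_b}{\tau}\le\frac{t_b}{t}\le\Big(\frac K{K-1}\Big)^2<1+\ell.\tag{11}
$$

Put $\alpha=\tau_b/((1+\ell)\tau)$. Since $1/(\zeta-\ell)=(\bar\zeta-\ell)/\tau$,

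$$
g=(1-\delta)\big[(1-\alpha)\bar\zeta+\alpha\ell\big].
$$

By (11), $0<1-\alpha<\alpha\ell$. Hence $-\pi/K<\arg g<0$.

Substituting $\cos\varphi=(1+\ell^2-\tau)/(2\ell)$ gives

$$
2\,\mathrm{Re}\,g-1=\ell\Big[1-3\delta+(1-\delta)\frac{(t_b-t)(t-1+\ell)}{\tau}\Big].
$$

This is positive if $\ell=1$, and also if $\ell<1$ and $t\ge1-\ell$. Otherwise $t<1-\ell<2/5$, so $K\ge10$ and $t_b-t<t/4$. Writing $t=(1-\ell)b$ with $0<b<1$, and using $\ell/(1-\ell)>3/2$, we get

$$
\frac{t(1-\ell-t)}{\tau}\le\frac{b(1-b)}{1+3b/2}\le\frac16 .
$$

The bracket is therefore at least $1-3\delta-(1-\delta)/24$, which is positive for $\delta\le0.32$.

*(iii) $\ell=1$ and $1/3<\delta<2/3$.* For $\zeta=e^{i\pi/3}$ we have $g=(1-\delta)\bar\zeta+\delta\zeta$. So $\mathrm{Re}\,g=1/2$ and $|\arg g|<\pi/6$. This hexagon satisfies (10) except for a tie with $x^\circ$.

To break the tie, let $\xi=e^{i\pi/6}$ and $\bar h_k=(\zeta^k,\alpha\xi^k)\in\mathbb C^2$, which has period 12. We have $\mathrm{Re}\,g(\xi)=(1-\delta)\cos(\pi/6)+\delta/2>1/2$, so the first inequality in (10) holds for every $\alpha>0$. The second holds for small $\alpha$ when $j-k\not\equiv0\pmod 6$. When $j-k\equiv6\pmod{12}$, it holds with margin $2\alpha^2\,\mathrm{Re}\,g(\xi)$. ∎

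## Appendix B. Proof of Theorem 1

Shift time so that $k_0=0$, and fix $K\le k_1$. Put $T=A^TA(A^TA+\rho I)^{-1}$ and $\ell=1/(1+\rho)$. Then $\|T_k\|\le\ell$, $\|I-2T_k\|\le1$ and $\|T_k-T\|\le\eta$. Unrolling (6),

$$
z_k=\sum_{i=0}^{k-1}M_{k,i}h_{k-1-i}+\xi_k,\qquad M_{k,i}=T_k\cdots T_{k-i+1}(I-2T_{k-i}),
$$

where $\xi_k=T_k\cdots T_1z_0+W_ke$ and the deterministic matrix $W_k$ satisfies $\|W_k\|\le C_1:=1/(\rho(1-\ell))$.

Let $M_i=T^i(I-2T)$, and take $\eta$ so small that $\theta\ge\sqrt\ell$. Then

$$
\|\theta^{-i-1}M_{k,i}-M_i\|\le\theta^{-i-1}\eta\,(i\ell^{i-1}+2\ell^i)+(\theta^{-i-1}-1)\ell^i .
$$

The right side sums over $i\ge0$ to at most $C_2\eta$, with $C_2$ depending only on $\rho$.

Define $\tilde h_k=\theta^{K-k}h_k$ and $\tilde N_k=\theta^{2(K-k)}N_k$ for $0\le k\le K$, and set both to zero otherwise. Let $\Sigma=\sum_k\tilde N_k$, and note that $\|\tilde h_k\|^2\le\tilde N_k$. Multiply (7) by $\theta^{2(K-k)}$ and sum. By Cauchy–Schwarz,

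$$
\Sigma\le2\sum_{k}\sum_{i\ge0}\langle M_i\tilde h_{k-1-i},\tilde h_k\rangle+2C_2\eta\,\Sigma+2\sum_{k=0}^K\theta^{2(K-k)}\big(\langle\xi_k,h_k\rangle+\sigma_k^2H\big).\tag{12}
$$

We bound the first term in the frequency domain. On an eigenvector of $A^TA$ with eigenvalue $\mu\in[0,1]$, put $L=\mu/\rho$. The series $\sum_iM_i\zeta^{-i-1}$ acts on this vector as $G=(1-L)/((1+L)\zeta-L)$. For $\zeta=e^{i\varphi}$ and $t=2-2\cos\varphi\in[0,4]$,

$$
F(\mu,t):=2\,\mathrm{Re}\,G-1=\frac{1-t-L(2+t)}{1+L(1+L)t}.\tag{13}
$$

Lemma 1 below gives $c\in(0,1/2]$ and a real cosine polynomial $b(\varphi)=\sum_{|j|\le d}b_je^{ij\varphi}$ such that

$$
F(\mu,t)+b(\varphi)^2(\mu-\delta)\le-2c .
$$

Let $w_k=\sum_jb_j\tilde h_{k-j}$. By the spectral theorem and Parseval's identity,

$$
2\sum_{k,i}\langle M_i\tilde h_{k-1-i},\tilde h_k\rangle\le(1-2c)\sum_k\|\tilde h_k\|^2-\sum_k\big(\|Aw_k\|^2-\delta\|w_k\|^2\big).
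$$

Each $w_k$ is a combination of at most $2d+1$ consecutive centered outputs. Their weights $\theta^{K-k+j}$ differ by a factor of at most $\theta^{-2d}$. Assumption 1 therefore gives

$$
\delta\|w_k\|^2-\|Aw_k\|^2\le\epsilon\,\theta^{-2d}\|b\|_1\sum_j|b_j|\tilde N_{k-j},
$$

where $\|b\|_1=\sum_j|b_j|$. So the first term of (12) is at most $(1-2c+\epsilon\theta^{-2d}\|b\|_1^2)\Sigma$. Choose $\eta$ and $\epsilon$ so that $2C_2\eta+\epsilon\theta^{-2d}\|b\|_1^2\le c$. Then

$$
c\,\Sigma\le2\sum_{k=0}^K\theta^{2(K-k)}\big(\langle\xi_k,h_k\rangle+\sigma_k^2H\big).\tag{14}
$$

Now use $2\langle\xi_k,h_k\rangle\le\frac c2N_k+\frac2c\|\xi_k\|^2$ and $\|\xi_k\|\le\ell^k\|z_0\|+C_1\|e\|$. Since $\ell/\theta\le\sqrt\ell<1$ and $\|h_K\|^2\le\Sigma$, we obtain (8).

For the second claim, we treat the part $W_ke_1$ of $\xi_k$ by the PAC-Bayesian argument [26]. For $\nu>0$ let

$$
Z=\int\exp\Big(\nu\langle W_ke_1,x-x^\circ\rangle-\tfrac12\nu^2C_1^2s^2\|x-x^\circ\|^2\Big)dp(x).
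$$

Then $\mathbb EZ\le1$, so $\mathbb E\log Z\le0$. Let $q_k$ be the posterior used by the denoiser at step $k$. The Donsker–Varadhan inequality $\int\phi\,dq\le\mathrm{KL}(q\|p)+\log\int e^\phi dp$ gives

$$
\langle W_ke_1,h_k\rangle\le\tfrac12\nu C_1^2s^2\int\|x-x^\circ\|^2dq_k+\frac{\mathrm{KL}(q_k\|p)+\log Z}{\nu}.
$$

By Example 3, $N_k\ge\int\|x-x^\circ\|^2dq_k+2\sigma_k^2\mathrm{KL}(q_k\|p)$. Take $\nu=c/(4C_1^2s^2)$. If $\sigma_k\ge4C_1s/c$, then $2\,\mathbb E\langle W_ke_1,h_k\rangle\le\frac c4\mathbb EN_k$. Take expectations in (14) and bound the rest of $\xi_k$ as before. The expectations are finite by the deterministic bound on $\Sigma$, provided $\mathbb E\|z_0\|^2<\infty$; otherwise the claim is trivial. ∎

**Lemma 1.** If $\delta_c(\rho)<\delta\le1$, there are $c>0$ and a real cosine polynomial $b$ such that $F(\mu,2-2\cos\varphi)+b(\varphi)^2(\mu-\delta)\le-2c$ for all $\mu\in[0,1]$ and all $\varphi$.

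*Proof.* Put $\delta_1=\delta_c(\rho)$. We first show that, for $0\le t<1$,

$$
F(\mu,t)\le(1-t)(1-\mu/\delta_1).\tag{15}
$$

This is an equality at $\mu=0$. For $\mu>0$, clear the denominator in (13) and divide by $L$. The inequality becomes $\psi(L)\ge0$, where

$$
\psi(L)=2+t+(1-t)\Big[t(1+L)\Big(1-\frac{\rho L}{\delta_1}\Big)-\frac\rho{\delta_1}\Big].
$$

The function $\psi$ is concave, so it suffices to check the endpoints of $[0,1/\rho]$. We have $\psi(0)\ge2-\rho/\delta_1\ge0$ by Proposition 1. By (5),

$$
\delta_1\psi(1/\rho)=\delta_1\big(2+t+at(1-t)\big)-(1-t)(\rho+at)\ge0 .
$$

This proves (15).

Let $m(t)=\max(1-t,0)/\delta_1$ and $\Psi=F+m(t)(\mu-\delta)$. For $t<1$, (15) gives $\Psi\le-m(t)(\delta-\delta_1)<0$. For $t\ge1$, (13) gives $\Psi=F\le0$, with equality only at $(\mu,t)=(0,1)$. By compactness, $\Psi\le-c'<0$ on the set $\mu\ge\delta/2$. Hence $\Psi+\frac{c'}2(\mu-\delta)$ is negative on all of $[0,1]\times[0,4]$, and is therefore bounded away from zero.

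Finally, $\sqrt{m(2-2\cos\varphi)+c'/2}$ is continuous and even in $\varphi$. Take for $b$ a sufficiently close uniform approximation by a cosine polynomial. ∎

## Appendix C. Proof of Theorem 2

Put $Q=I-P$, $\kappa=1-\delta<1/3$, $a_k=Pz_k$ and $r_k=R_{\sigma_k}(v^{(k+1)})$. Define $h_{-1}=z_0$. Then (6) reads

$$
z_k=a_k+Qh_{k-1},\qquad a_{k+1}=a_k-Ph_k .
$$

Since the denoiser is proximal,

$$
\Phi_k:=2\langle z_k,h_k\rangle-\|h_k\|^2-r_k=\max_h\big\{2\langle z_k,h\rangle-\|h\|^2-R_{\sigma_k}(x^\circ+h)\big\}.
$$

Taking $h=0$ gives $\Phi_k\ge-\sigma_k^2H$. Taking $h=h_{k+1}$ and using $R_{\sigma_k}\le\gamma R_{\sigma_{k+1}}$ gives

$$
\Phi_{k+1}-\Phi_k\le2\langle z_{k+1}-z_k,h_{k+1}\rangle+(\gamma-1)r_{k+1},\tag{16}
$$

where $z_{k+1}-z_k=(Q-P)h_k-Qh_{k-1}$. Expanding $\|a_k-Ph_k\|^2$ gives

$$
\|a_{k+1}\|^2-\|a_k\|^2=-\Phi_k-r_k-\|Qh_k\|^2+2\langle Qh_{k-1},h_k\rangle.\tag{17}
$$

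Sum (17) over $0\le k\le K$ and add $\kappa$ times the sum of (16) over $0\le k<K$, where $K\ge1$. Collect the terms involving $h_{-1}$, together with $\|a_0\|^2+\kappa\Phi_0$, in a constant $C_0$ independent of $K$.

In the remaining inner products, use Assumption 2 to replace $Q$ by $\kappa I$ and $Q-P$ by $(2\kappa-1)I$. The total error is at most $(3+6\kappa)\epsilon\sum_{k\le K}N_k\le5\epsilon\sum_{k\le K}N_k$.

Let $\Gamma_j=\sum_{k=0}^{K-j}\langle h_k,h_{k+j}\rangle$. After the replacement, the quadratic terms add up to

$$
-\kappa\Gamma_0+2\kappa\Gamma_1+\kappa\big[2(2\kappa-1)\Gamma_1-2\kappa\Gamma_2\big]=-\kappa\Gamma_0+\kappa^2(4\Gamma_1-2\Gamma_2).
$$

Let $\bar h$ be the sequence $h_0,\dots,h_K$ extended by zeros. Then

$$
3\Gamma_0-4\Gamma_1+2\Gamma_2=\sum_{k\in\mathbb Z}\|\bar h_{k+1}-\bar h_k+\bar h_{k-1}\|^2\ge0 .
$$

So the quadratic terms are at most $-c\,\Gamma_0$, where $c=\kappa(1-3\kappa)=(1-\delta)(3\delta-2)\le1/12$. We have shown that

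$$
\|a_{K+1}\|^2+\kappa\Phi_K+\sum_{k=0}^K\Big(\Phi_k+\big(1-\kappa(\gamma-1)\big)r_k+c\|h_k\|^2\Big)\le C_0+5\epsilon\sum_{k=0}^KN_k .
$$

Since $\gamma\le3$, we have $1-\kappa(\gamma-1)>1/3>c$. Using $\Phi_k\ge-\sigma_k^2H$, we conclude that

$$
\|a_{K+1}\|^2+(c-5\epsilon)\sum_{k=0}^KN_k\le C_0+2H\sum_{k=0}^K\sigma_k^2 .
$$

Thus $\sum_k\|h_k\|^2<\infty$ and $a_k$ is bounded. The remaining claims follow from $x^{(k+2)}-x^\circ=Q(2h_k-h_{k-1})$ and $u^{(k+1)}=a_k+Qh_{k-1}-h_k$. ∎

## Appendix D. Proof of Corollary 1

Take $\epsilon$ and $\eta$ from Theorem 1 at $(\delta,\rho_*)$. Let $k_0\le k\le k_1$ be the iterations with $\rho_k\in[\rho_*,(1+\eta)\rho_*]$. We may assume that $\pi:=p(B(x^\natural,r))>0$.

Let $x^\circ$ be the mean of $p$ conditioned on $B(x^\natural,r)$. Then $\|x^\circ-x^\natural\|\le r$, and (3) gives $R_\sigma(x^\circ)\le r^2+2\sigma^2\log(1/\pi)$. In this range of iterations the denoiser is therefore anchored at $x^\circ$, with

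$$
H=(1+\eta)\rho_*r^2/\lambda+2\log(1/\pi)+\log(2/\beta).
$$

We treat $e_0=A(x^\natural-x^\circ)$ as part of the noise.

To verify Assumption 2, put $M=A^TA-\delta I$. For $x,x'\in[0,1]^n$ write $h=x-x^\circ$ and $h'=x'-x^\circ$. The entries of $h$ and $h'$ lie in $[-1,1]$, so Hoeffding's lemma gives

$$
\mathbb E\exp\big(\pm8\epsilon\langle h,Mh'\rangle-4\epsilon^2(\|h\|^2+\|h'\|^2)\big)\le1 .
$$

Integrate against $p\otimes p$ and apply Markov's inequality. With probability at least $1-\beta$, both integrals are at most $2/\beta$. On this event, let $q,q'$ be any distributions with means $v,v'$. The Donsker–Varadhan inequality gives

$$
|\langle v-x^\circ,M(v'-x^\circ)\rangle|\le\frac\epsilon2\Big(\int\|h\|^2dq+\int\|h'\|^2dq'\Big)+\frac{\mathrm{KL}(q\|p)+\mathrm{KL}(q'\|p)+\log(2/\beta)}{8\epsilon}.
$$

For large $C$, the condition $\lambda\ge C(1+s^2)$ ensures both $\sigma_k^2\ge1/(8\epsilon^2)$ and the lower bound on $\sigma_k/s$ in Theorem 1. Taking the infimum over $q$ and $q'$ then yields Assumption 2.

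It remains to bound the initial term. At every iteration $\|h_k\|\le\sqrt n$, $\|T_k\|\le1/(1+\rho_0)$ and $\|(A^TA+\rho_kI)^{-1}A^T\|\le1$. So (6) gives $\|z_{k_0}\|\le(2+1/\rho_0)(\sqrt n+\|e\|)$, and hence $\mathbb E\|z_{k_0}\|^2\le Cn(1+s^2)/\rho_0^2$. Also $k_1-k_0\ge\log(1+\eta)/\log\gamma-2$. The second part of Theorem 1 and the triangle inequality complete the proof. ∎
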